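\documentclass[10pt,reqno]{amsart}

\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}

\title{A Short Proof of the Orthogonal Symmetry \\ of the Differential Neural Tangent Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The differential neural tangent kernel (DNTK) describes gradient training of wide physics-informed neural networks. Jin and Wu showed that its infinite-width limit is unchanged when an orthogonal matrix acts on the points and the differential operators together. They used a term-by-term computation for two-layer networks and induction on the depth for deep networks. In this work, we obtain both theorems in full generality from one change of variables at finite width. Rotating the first-layer weights is an isometry of the parameter space, so it preserves both the Gaussian initialization and the inner products of parameter gradients. The proof needs no formula for the deep kernel and no induction on the depth. It also gives the symmetry of the contribution of each layer, which Jin and Wu left open.
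\end{abstract}
\maketitle

\section{Introduction}

The neural tangent kernel (NTK) of Jacot et al.\ \cite{Jacot} is the inner product of the parameter gradients of a network at two inputs. The loss of a physics-informed neural network (PINN) \cite{Raissi} contains derivatives of the network, and so does the relevant kernel. Wang et al.\ \cite{Wang} studied the infinite-width limit of this kernel for a model problem. The differential neural tangent kernel (DNTK) of Jin and Wu treats all linear differential operators at once: each of its two arguments is a point together with an operator. It has been used to estimate the extreme eigenvalues of the Gram matrix for the Poisson equation \cite{JWspec}.

Recently, Jin and Wu \cite{JW} proved that the infinite DNTK and the covariance of the limiting network are invariant under the orthogonal group, for every activation for which the infinite-width limit exists. For shallow neural networks (SNNs), they expand the four summands of an explicit formula, with the help of two lemmas on symbols and rotated monomials. For deep neural networks (DNNs), they give two proofs. The first establishes Leibniz and Fa\`a di Bruno formulas for rotated derivatives and inserts them into the recursions for the kernels. The second is the simplest earlier proof that we know, and the closest to ours. It moves the rotation into the first layer by the chain rule, and notes that the rotated weights are still Gaussian. It then treats the result as a new network, goes back to the derivation of the limit to obtain the recursions for that network, computes two base cases, and concludes by two inductions on the depth. Neither proof for DNNs recovers the finer statement for SNNs, and the symmetry of the individual layers of a DNN is left as a problem \cite[Section 5 and Remark 5]{JW}.

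In this work, we prove the symmetry before passing to the limit. For an orthogonal matrix $g$, let $U$ replace the first weight matrix $W^{(1)}$ by $W^{(1)}g^\top$. By the chain rule, the network $f$ satisfies
\[
 (g\cdot\cA)f(gx;U\theta)=\cA f(x;\theta)
\]
for every operator $\cA$, point $x$ and parameter vector $\theta$. Since $U$ is orthogonal, differentiating in $\theta$ gives the corresponding identity for the DNTK, and $U\theta$ has the same law as $\theta$. Hence the rotated and the original kernels have the same law at every width, and so they have the same limit. This is the whole proof for DNNs. Because $U$ does not mix layers, it applies to each layer separately. The theorem for SNNs follows by taking expectations for a network with one hidden neuron.

Absorbing a rotation into the first layer is a known device for networks without differential operators. Ng \cite{Ng} used it to show that training by backpropagation is rotationally invariant. Li et al.\ \cite[Appendix C]{Li} combined it with the invariance of gradient descent under orthogonal reparameterization, and Maiti et al.\ \cite{Maiti} used it to find symmetries of network correlation functions at any width. The chain rule identity that we need is also \cite[Lemma 6]{JW}; we prove it in \eqref{E:chain} below. Our contribution is the observation that this device, applied to the finite-width DNTK, replaces all the remaining computations in the symmetry proofs of \cite{JW} and gives a stronger conclusion.

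Section \ref{S:Prelim} defines the kernels and the group action. Section \ref{S:Sym} states the symmetry results, and Section \ref{S:Impl} gives two consequences. The proofs are in the appendices. We write $[n]=\{1,\ldots,n\}$ and $\partial=[\partial_1,\ldots,\partial_d]^\top$, and denote the orthogonal group of $\R^d$ by $\cO(d)$.

\section{Preliminaries}\label{S:Prelim}

\subsection{Definition of DNTK}
We work in the setting of \cite[Section 2.1]{JW}. Given a depth $L\geq1$, widths $d_0=d,d_1,\ldots,d_L$, an activation $\sigma$ and a bias weight $\gamma\geq0$, the network $f^{(L)}:\R^d\to\R^{d_L}$ is defined by
\begin{equation}\label{E:NN}
 f^{(1)}(z;\theta)=W^{(1)}z+\gamma b^{(1)},\qquad
 f^{(\ell+1)}(z;\theta)=\frac{1}{\sqrt{d_\ell}}W^{(\ell+1)}\sigma\big(f^{(\ell)}(z;\theta)\big)+\gamma b^{(\ell+1)}.
\end{equation}
The vector $\theta$ lists the entries of the \emph{blocks} $W^{(\ell)}\in\R^{d_\ell\times d_{\ell-1}}$ and $b^{(\ell)}\in\R^{d_\ell}$, $\ell\in[L]$. At initialization it is a standard Gaussian vector.

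Fix an integer $m\geq0$ such that $\sigma$ is $m+1$ times differentiable. For smooth $\sigma$ any $m$ will do, and Remark \ref{R:kink} covers activations with kinks. A \emph{marked point} $x^\cA$ is a pair consisting of $x\in\R^d$ and an operator $\cA=\sum_{|\alpha|\leq m}a_\alpha\partial^\alpha$, where the $a_\alpha:\R^d\to\R$ are arbitrary functions. Let $\cM_d$ be the set of marked points, and put
\[
 f^{(L)}(x^\cA;\theta)=\cA_zf^{(L)}(z;\theta)\big|_{z=x}.
\]
For a block $P$, let $J_P(x^\cA;\theta)$ be the Jacobian matrix of this vector with respect to the entries of $P$. The contribution of $P$ to the DNTK, and the DNTK itself, are the $d_L\times d_L$ matrices
\begin{equation}\label{E:DNTK}
 \Theta^{(L)}_P(x^\cA,y^\cB;\theta)=J_P(x^\cA;\theta)\,J_P(y^\cB;\theta)^\top,
 \qquad \Theta^{(L)}=\sum_P\Theta^{(L)}_P.
\end{equation}
The \emph{covariance function} $\Sigma^{(L)}_\infty$ and the \emph{infinite DNTK} $\Theta^{(L)}_\infty$ are the deterministic kernels on $\cM_d$ such that, at initialization and as the hidden widths tend to infinity,
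\begin{equation}\label{E:limit}
 f^{(L)}_\mu\overset{d}{\longrightarrow}\mathcal{GP}\big(0,\Sigma^{(L)}_\infty\big)\quad(\mu\in[d_L]),
 \qquad
 \Theta^{(L)}(x^\cA,y^\cB;\theta)\overset{p}{\longrightarrow}\Theta^{(L)}_\infty(x^\cA,y^\cB)\,I_{d_L}.
\end{equation}
The first limit is a centered Gaussian process, and convergence is that of the finite-dimensional distributions. The widths may grow together or one after another; for $L=1$ there is no limit to take. As in \cite{JW}, the existence of these limits is the standing assumption.

For $L=2$ the kernels are given by explicit formulas. Let $\cB=\sum_{|\beta|\leq m}b_\beta\partial^\beta$ and $h(z)=u^\top z+\gamma v$, where $u\sim\cN(0,I_d)$ and $v\sim\cN(0,1)$ are independent. Then
\begin{equation}\label{E:SNN}
\begin{aligned}
 \Theta^{(2)}_\infty(x^\cA,y^\cB)
 ={}&\E\big[\cA[\sigma(h)](x)\,\cB[\sigma(h)](y)\big]+\gamma^2a_0(x)b_0(y)\\
 &+\E\Big[\sum_{k=1}^d\cA[z_k\sigma'(h)](x)\,\cB[z_k\sigma'(h)](y)\Big]
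 +\gamma^2\,\E\big[\cA[\sigma'(h)](x)\,\cB[\sigma'(h)](y)\big],
\end{aligned}
\end{equation}
where the expectations are assumed to be finite, and $\Sigma^{(2)}_\infty$ is the sum of the first two terms.

\subsection{Group action}
The symbol of $\cA$ is $p_\cA(z,\xi)=\sum_\alpha a_\alpha(z)\xi^\alpha$. Thus $\cA\phi(x)$ is obtained by applying the constant-coefficient operator $p_\cA(x,\partial)$ to $\phi$ and evaluating at $x$. A matrix $g\in\cO(d)$ acts on operators and marked points by
\begin{equation}\label{E:action}
 p_{g\cdot\cA}(z,\xi)=p_\cA(g^\top z,g^\top\xi),\qquad g\cdot x^\cA=(gx)^{g\cdot\cA}.
\end{equation}
Since $g^\top=g^{-1}$, this is the action of \cite[Section 3]{JW}.

\section{Symmetry of DNTK}\label{S:Sym}

We call a kernel $K$ on $\cM_d$ \emph{invariant} if
\[
 K(g\cdot x^\cA,g\cdot y^\cB)=K(x^\cA,y^\cB),\qquad\forall g\in\cO(d),\quad\forall x^\cA,y^\cB\in\cM_d.
\]
The next two statements are Theorems 1 and 2 of \cite{JW}. There the coefficients of the operators lie in a unital ring of functions that is stable under $\cO(d)$. We allow all functions, so every such ring is covered by restriction.

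\begin{theorem}\label{T:SNN}
Each of the four summands in \eqref{E:SNN} is invariant. Hence so are $\Sigma^{(2)}_\infty$ and $\Theta^{(2)}_\infty$.
\end{theorem}

\begin{theorem}\label{T:DNN}
For every $L\geq1$ and $\gamma\geq0$, the kernels $\Theta^{(L)}_\infty$ and $\Sigma^{(L)}_\infty$ are invariant.
\end{theorem}

Both follow from an exact statement about finite networks.

\begin{proposition}\label{P:finite}
Fix any depth and widths, and let $g\in\cO(d)$. Let $U$ be the linear map of the parameter space that replaces $W^{(1)}$ by $W^{(1)}g^\top$ and fixes the other blocks. Then, for all $\theta$, all $x^\cA,y^\cB\in\cM_d$ and every block $P$,
\begin{align}
 f^{(L)}(g\cdot x^\cA;U\theta)&=f^{(L)}(x^\cA;\theta),\label{E:f}\\
 \Theta^{(L)}_P(g\cdot x^\cA,g\cdot y^\cB;U\theta)&=\Theta^{(L)}_P(x^\cA,y^\cB;\theta).\label{E:Theta}
\end{align}
At initialization, the joint law of finitely many values of $f^{(L)}$ and of the kernels $\Theta^{(L)}_P$ is unchanged when $g$ is applied to all the marked points.
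\end{proposition}

\begin{remark}
The only property of the architecture that the proof uses is that $z$ and $W^{(1)}$ enter through the product $W^{(1)}z$. The only property of the initialization is that $U\theta$ and $\theta$ have the same law. In particular, the zero-bias initialization of \cite[Section 4]{JW} is included.
\end{remark}

\section{Implications of finite-width symmetry}\label{S:Impl}

Jin and Wu expected the components of $\Theta^{(L)}_\infty$ coming from the individual weights and biases to be invariant, and proposed to show this by first deriving their expressions. The expressions are not needed.

\begin{corollary}\label{C:layer}
Let $\ell\in[L]$ and $P\in\{W^{(\ell)},b^{(\ell)}\}$. If $\Theta^{(L)}_P$ converges pointwise in probability to a deterministic kernel as the hidden widths tend to infinity, then that kernel is invariant. At any finite widths, the mean $\E[\Theta^{(L)}_P]$ is invariant whenever it exists.
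\end{corollary}

The symmetry also holds for the Gram matrix of a finite PINN, with any number of operators.

\begin{corollary}\label{C:Gram}
Let $q_1,\ldots,q_n\in\cM_d$ and $g\in\cO(d)$. At initialization and for any widths, the matrices
\[
 \big[\Theta^{(L)}(q_i,q_j;\theta)\big]_{i,j\in[n]}\quad\text{and}\quad
 \big[\Theta^{(L)}(g\cdot q_i,g\cdot q_j;\theta)\big]_{i,j\in[n]}
\]
have the same law, and so do their spectra.
\end{corollary}

For example, \eqref{E:action} fixes the identity and the Laplacian, whose symbols are $1$ and $\xi^\top\xi$. For the Poisson equation with Dirichlet data, a common rotation of the interior and boundary collocation points therefore preserves the law of the Gram matrix.

\section{Conclusion}

The orthogonal symmetry of the infinite DNTK comes from an isometry of the parameter space of the finite network. This gives one proof for shallow networks, deep networks and individual layers. The argument takes the existence of the limits as given, and it does not compute eigenvalues. For the decay rates in \cite[Section 4]{JW}, the explicit formulas of that paper are still needed.

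\appendix

\section{Proofs in Section \ref{S:Sym}}

\subsection{Proof of Proposition \ref{P:finite}}

For a function $\phi$ on $\R^d$, the chain rule gives $\partial(\phi\circ g^\top)=(g\,\partial\phi)\circ g^\top$, that is, $(g^\top\partial)(\phi\circ g^\top)=(\partial\phi)\circ g^\top$. Iterating and taking linear combinations, we get
\begin{equation}\label{E:chain}
 p(g^\top\partial)(\phi\circ g^\top)=\big(p(\partial)\phi\big)\circ g^\top
\end{equation}
for every polynomial $p$ of degree at most $m$ and every $m$ times differentiable $\phi$.

Take $p=p_\cA(x,\cdot)$ and $\phi=f^{(L)}(\cdot\,;\theta)$. Then $p(g^\top\xi)=p_{g\cdot\cA}(gx,\xi)$ by \eqref{E:action}, and $\phi\circ g^\top=f^{(L)}(\cdot\,;U\theta)$ by \eqref{E:NN}. So \eqref{E:chain}, evaluated at $gx$, is \eqref{E:f}.

The map $U$ acts on each block $P$ by an orthogonal matrix $U_P$, since $\|W^{(1)}g^\top\|_F=\|W^{(1)}\|_F$ and the other blocks are fixed. Differentiating \eqref{E:f} with respect to $P$ gives
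\begin{equation}\label{E:J}
 J_P(g\cdot x^\cA;U\theta)\,U_P=J_P(x^\cA;\theta).
\end{equation}
Substituting this into \eqref{E:DNTK} and using $U_PU_P^\top=I$, we obtain \eqref{E:Theta}. Finally, $U$ is orthogonal, so $U\theta$ is standard Gaussian when $\theta$ is. The equality of laws thus follows from \eqref{E:f} and \eqref{E:Theta}. \qed

\begin{remark}\label{R:kink}
For activations such as ReLU and its powers, one assigns values to $\sigma',\ldots,\sigma^{(m+1)}$ at the kinks and computes derivatives of the network by the formal chain rule. The proposition holds for any such assignment. Indeed, fix $(x,\theta)$. Each neuron has the same pre-activation $r_0$ at $(x,\theta)$ and at $(gx,U\theta)$. Replace its activation by the fixed polynomial $r\mapsto\sum_{k=0}^{m+1}\sigma^{(k)}(r_0)(r-r_0)^k/k!$. At these two points, the formal derivatives of the original network up to order $m+1$ are the true derivatives of the new one. The proofs of \eqref{E:f} and \eqref{E:J} apply unchanged to the new network. So these two identities hold for the original network at every $(x,\theta)$, and the rest follows as before.
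\end{remark}

\subsection{Proof of Theorem \ref{T:SNN}}

Take $L=2$ and $d_1=d_2=1$, and name the four blocks $(W^{(2)},b^{(2)},W^{(1)},b^{(1)})=(c,e,u^\top,v)$. Then
\[
 f^{(2)}(x^\cA;\theta)=c\,\cA[\sigma(h)](x)+\gamma e\,a_0(x).
\]
Its derivatives with respect to $c$, $e$, $u_k$ and $v$ are
\[
 \cA[\sigma(h)](x),\qquad\gamma a_0(x),\qquad c\,\cA[z_k\sigma'(h)](x),\qquad\gamma c\,\cA[\sigma'(h)](x).
\]
Since $c$ is independent of $(u,v)$ and $\E[c^2]=1$, the four summands in \eqref{E:SNN} are the four means $\E[\Theta^{(2)}_P]$ of this network. They are invariant by Proposition \ref{P:finite}. \qed

\subsection{Proof of Theorem \ref{T:DNN}}

By Proposition \ref{P:finite}, the matrices $\Theta^{(L)}(g\cdot x^\cA,g\cdot y^\cB;\theta)$ and $\Theta^{(L)}(x^\cA,y^\cB;\theta)$ have the same law at all widths. Their deterministic limits in \eqref{E:limit} are therefore equal. Likewise, the pairs
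\[
 \big(f^{(L)}_1(g\cdot x^\cA;\theta),\,f^{(L)}_1(g\cdot y^\cB;\theta)\big)
 \quad\text{and}\quad
 \big(f^{(L)}_1(x^\cA;\theta),\,f^{(L)}_1(y^\cB;\theta)\big)
\]
have the same law at all widths. Their Gaussian limits thus have the same law, and hence the same covariance. \qed

\medskip

This completes the proofs of both theorems. The following remark is not used in them.

\begin{remark}
The kernels \eqref{E:limit} satisfy recursions in the depth \cite[Section 2.1]{JW}. If one takes these recursions as the definition, the invariance holds whenever their expectations are finite, with no assumption of convergence. To see this, we write them in truncated Taylor arithmetic, a standard tool of automatic differentiation \cite{GW}.

Each kernel $K$ in the recursions is bilinear in $(a_\alpha(x))_\alpha$ and $(b_\beta(y))_\beta$. Hence
\[
 K(x^\cA,y^\cB)=p_\cA(x,\partial_s)\,p_\cB(y,\partial_t)\,K[x,y](s,t)\big|_{s=t=0},
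 \qquad
 K[x,y](s,t):=\sum_{|\alpha|,|\beta|\leq m}K\big(x^{\partial^\alpha},y^{\partial^\beta}\big)\frac{s^\alpha t^\beta}{\alpha!\,\beta!}.
\]
By \eqref{E:chain} in each of $s$ and $t$, the kernel $K$ is invariant provided that
\begin{equation}\label{E:poly}
 K[gx,gy](gs,gt)=K[x,y](s,t),\qquad\forall g\in\cO(d),\quad\forall x,y,s,t\in\R^d.
\end{equation}
Let $T$ take the Taylor polynomial at the origin of degree at most $m$ in $s$ and at most $m$ in $t$. It commutes with the substitution $(s,t)\mapsto(gs,gt)$. For $Z\sim\mathcal{GP}(0,\Sigma^{(\ell)}_\infty)$, put $Z_x(s)=\sum_{|\alpha|\leq m}Z(x^{\partial^\alpha})s^\alpha/\alpha!$. The recursions of \cite{JW} are the derivatives $\partial_s^\alpha\partial_t^\beta$ at the origin of the identities
\begin{align*}
 \Theta^{(1)}_\infty[x,y]=\Sigma^{(1)}_\infty[x,y]&=T\big((x+s)^\top(y+t)\big)+\gamma^2,\\
 \Sigma^{(\ell+1)}_\infty[x,y]&=\E\,T\big(\sigma(Z_x(s))\,\sigma(Z_y(t))\big)+\gamma^2,\\
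 \dot\Sigma^{(\ell+1)}_\infty[x,y]&=\E\,T\big(\sigma'(Z_x(s))\,\sigma'(Z_y(t))\big),\\
 \Theta^{(\ell+1)}_\infty[x,y]&=\Sigma^{(\ell+1)}_\infty[x,y]+T\big(\dot\Sigma^{(\ell+1)}_\infty[x,y]\;\Theta^{(\ell)}_\infty[x,y]\big).
\end{align*}
The first line satisfies \eqref{E:poly}. Suppose that $\Sigma^{(\ell)}_\infty$ and $\Theta^{(\ell)}_\infty$ do. Since $\E[Z_x(s)Z_y(t)]=\Sigma^{(\ell)}_\infty[x,y](s,t)$, the centered Gaussian families $(Z_{gx}(gs))_{x,s}$ and $(Z_x(s))_{x,s}$ have the same law. So the second and third lines satisfy \eqref{E:poly}. The fourth does as well, because sums, products and $T$ preserve \eqref{E:poly}. The claim follows by induction.
\end{remark}

\section{Proofs in Section \ref{S:Impl}}

\subsection{Proof of Corollary \ref{C:layer}}
By Proposition \ref{P:finite}, $\Theta^{(L)}_P(g\cdot x^\cA,g\cdot y^\cB;\theta)$ and $\Theta^{(L)}_P(x^\cA,y^\cB;\theta)$ have the same law at all widths. So their means agree, and so do their deterministic limits. \qed

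\subsection{Proof of Corollary \ref{C:Gram}}
Summing \eqref{E:Theta} over the blocks shows that the second matrix at $U\theta$ equals the first matrix at $\theta$. The claim follows because $U\theta$ and $\theta$ have the same law. \qed

\end{document}
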